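# A short proof of convergence of a projection algorithm for systems of general variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Appl. Math. (Warsaw), 2026], A. Benhadid proved strong convergence of a projection algorithm for a system of general variational inequalities in Hilbert space. The operators are relaxed cocoercive and Lipschitzian, their constants obey explicit bounds, and the relaxation parameters have divergent sum. We give a short proof under the same hypotheses, in which each inequality of the system is treated separately. It also yields existence and uniqueness of the solution and an error bound.

2020 *Mathematics Subject Classification*: Primary 47J20; Secondary 47H09, 47J25.

*Key words and phrases*: system of general variational inequalities, projection algorithm, relaxed cocoercive mapping, contraction, maximum norm.

## 1. Introduction

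Many problems of optimization and equilibrium can be written as variational inequalities, and projection methods are a standard way to solve them. M. A. Noor and K. I. Noor [5] proposed such methods for a coupled system of two inequalities. Benhadid objected to the way Lipschitz continuity in one variable had been used in this literature [1], and then gave a new algorithm with a corrected convergence theorem [2, Theorem 3.5]. This note simplifies the proof of that theorem.

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $T_1,T_2:H\times H\to H$, $g,h:H\to H$ and $\rho,\eta>0$, the system asks for $(x^*,y^*)\in K\times K$ with

$$
\begin{cases}
\langle \rho T_1(y^*,x^*)+x^*-g(y^*),\,g(v)-x^*\rangle\ge 0 & \text{whenever } g(v)\in K,\\
\langle \eta T_2(x^*,y^*)+y^*-h(x^*),\,h(v)-y^*\rangle\ge 0 & \text{whenever } h(v)\in K.
\end{cases}
\tag{1.1}
$$

The proof in [2], the only earlier one known to us, derives two coupled recurrences for the errors and adds them. It then needs two inequalities between auxiliary constants, each mixing the hypotheses on the two lines of (1.1), and it ends with an infinite product.

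Our starting point is that the hypotheses on a single line have a direct meaning. The map attached to that line is $\frac12$-Lipschitzian in one variable and has Lipschitz constant below $\frac12$ in the other. It is therefore a contraction for the maximum norm, whatever the other line does. The coupled recurrences, their auxiliary constants and the mixed inequalities all disappear, and convergence takes one line. We also justify the passage from (1.1) to a fixed point equation, which [2] asserts without the range condition it needs (Remark 3.4).

The tools are classical. Comparing both $g$ and $\rho T_1$ with the identity is taken from [2]. Lemma 2.4 is a standard computation, found also in Saeidi [6], who used it with Banach's principle to solve a single relaxed cocoercive inequality. Soori, O'Regan and Agarwal [7] shortened the analysis of another algorithm in a similar spirit. Maximum norms on product spaces are a familiar device for parallel iterations [3, Section 3.1].

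## 2. Preliminaries

**Definition 2.1.** A map $A:H\to H$ is *$\mu$-Lipschitzian* if $\|Ax-Ay\|\le\mu\|x-y\|$ for all $x,y$. It is *relaxed $(\gamma,r)$-cocoercive*, where $\gamma,r>0$, if for all $x,y$,

$$
\langle Ax-Ay,x-y\rangle\ge-\gamma\|Ax-Ay\|^2+r\|x-y\|^2 .
$$

**Definition 2.2.** A map $T:H\times H\to H$ has one of these properties *in the first variable* if every $T(\cdot,z)$ has it, with constants independent of $z$. The second variable is treated likewise. This is the sense in which the terms are used in [2].

Apart from Banach's contraction principle, we quote only the textbook properties of the metric projection $P_K$ (see [4, Chapter I]).

**Proposition 2.3.** *The map $P_K$ is $1$-Lipschitzian. For $x\in K$ and $z\in H$, we have $x=P_Kz$ if and only if $\langle x-z,w-x\rangle\ge0$ for all $w\in K$.*

**Lemma 2.4.** *If $A$ is relaxed $(\gamma,r)$-cocoercive and $\mu$-Lipschitzian, and $t>0$, then*

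$$
\|(I-tA)x-(I-tA)y\|^2\le\big(1-2t(r-\gamma\mu^2)+t^2\mu^2\big)\|x-y\|^2 .
$$

*Proof.* With $w=x-y$ and $a=Ax-Ay$, expanding the square and using cocoercivity gives $\|w-ta\|^2\le(1-2tr)\|w\|^2+(2t\gamma+t^2)\|a\|^2$. Now use $\|a\|\le\mu\|w\|$. ∎

## 3. Main result

Give $H\times H$ the complete norm $\|(x,y)\|_\infty=\max(\|x\|,\|y\|)$, and define $F=(F_1,F_2)$ by

$$
F_1(x,y)=P_K[g(y)-\rho T_1(y,x)],\qquad F_2(x,y)=P_K[h(x)-\eta T_2(x,y)].
$$

In this notation, Algorithm 3.1 of [2] reads as follows.

**Algorithm 3.1.** Choose $u_0\in K\times K$ and $\alpha_n\in[0,1]$, and define $u_n=(x_n,y_n)$ by

$$
u_{n+1}=(1-\alpha_n)u_n+\alpha_nF(u_n).
$$

Conditions (3.1) and (3.2) below, for $i=1,2$, are exactly conditions (3.8) and (3.9) of [2].

**Theorem 3.2.** *For $i=1,2$, let $T_i$ be relaxed $(\gamma_i,r_i)$-cocoercive and $\mu_i$-Lipschitzian in the first variable, and $\lambda_i$-Lipschitzian in the second. Let $g$ and $h$ be relaxed cocoercive with constants $(\gamma_3,r_3)$, $(\gamma_4,r_4)$ and Lipschitzian with constants $\mu_3$, $\mu_4$, respectively. All these constants are positive. Write $\rho_1=\rho$, $\rho_2=\eta$ and*

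$$
m_j=r_j-\gamma_j\mu_j^2,\qquad k_i=\sqrt{1-2m_{i+2}+\mu_{i+2}^2},\qquad c_i=\tfrac34-k_i^2+k_i .
$$

*Assume that, for $i=1,2$,*

$$
k_i<\tfrac12,\qquad \rho_i\lambda_i<\tfrac12, \tag{3.1}
$$

$$
m_i>\mu_i\sqrt{c_i},\qquad \Big|\rho_i-\frac{m_i}{\mu_i^2}\Big|<\frac{\sqrt{m_i^2-\mu_i^2c_i}}{\mu_i^2}. \tag{3.2}
$$

*Then (1.1) has exactly one solution $u^*=(x^*,y^*)$. With $q=\frac12+\max(\rho\lambda_1,\eta\lambda_2)<1$, Algorithm 3.1 satisfies*

$$
\|u_n-u^*\|_\infty\le e^{-(1-q)(\alpha_0+\dots+\alpha_{n-1})}\,\|u_0-u^*\|_\infty . \tag{3.3}
$$

*In particular, if $\sum_n\alpha_n=\infty$, then $x_n\to x^*$ and $y_n\to y^*$ strongly.*

*Proof.* In Steps 1 and 2 we treat the first line of the system. The second is obtained by exchanging $x$ with $y$ and $(T_1,g,\rho)$ with $(T_2,h,\eta)$.

*Step 1: $F$ is a contraction.* Squaring the last inequality of (3.2) gives $\rho^2\mu_1^2-2\rho m_1+c_1<0$, that is,

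$$
1-2\rho m_1+\rho^2\mu_1^2<\big(\tfrac12-k_1\big)^2. \tag{3.4}
$$

By Lemma 2.4, $I-\rho T_1(\cdot,x)$ is thus $(\frac12-k_1)$-Lipschitzian for each $x$, and $I-g$ is $k_1$-Lipschitzian. So their difference $g-\rho T_1(\cdot,x)$ is $\frac12$-Lipschitzian. Changing one variable at a time, and using that $P_K$ is $1$-Lipschitzian, we get

$$
\|F_1(x,y)-F_1(x',y')\|\le\tfrac12\|y-y'\|+\rho\lambda_1\|x-x'\|\le q\,\|(x,y)-(x',y')\|_\infty. \tag{3.5}
$$

Hence $F$ is a $q$-contraction, and it has a unique fixed point $u^*$, which lies in $K\times K$.

*Step 2: the solutions of (1.1) are the fixed points of $F$.* For every $w\in H$, the contraction $v\mapsto w+(I-g)v$ has a fixed point, and that point satisfies $g(v)=w$. Thus $g(v)$ runs over all of $K$ in (1.1). By Proposition 2.3, a pair $(x,y)\in K\times K$ then satisfies the first line of (1.1) exactly when $x=F_1(x,y)$.

*Step 3: convergence.* Since $F(u^*)=u^*$,

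$$
\|u_{n+1}-u^*\|_\infty\le(1-\alpha_n+q\alpha_n)\|u_n-u^*\|_\infty\le e^{-(1-q)\alpha_n}\|u_n-u^*\|_\infty ,
$$

and (3.3) follows. ∎

Weighting the norm gives the variant stated in [2, Corollary 3.6].

**Corollary 3.3.** *Let $0<p_1,p_2<1$. In Theorem 3.2, take instead $c_i=1-(p_i-k_i)^2$, and replace (3.1) by*

$$
k_1<p_1,\qquad k_2<p_2,\qquad \rho\lambda_1<1-p_2,\qquad \eta\lambda_2<1-p_1 .
$$

*Then the conclusions hold with $q=\max(p_2+\rho\lambda_1,\,p_1+\eta\lambda_2)$ and with the norm $\|(x,y)\|_p=\max(\|x\|/p_1,\|y\|/p_2)$ in place of $\|\cdot\|_\infty$.*

*Proof.* Now $p_1$ replaces $\frac12$ in (3.4), so (3.5) becomes

$$
\|F_1(x,y)-F_1(x',y')\|\le p_1\|y-y'\|+\rho\lambda_1\|x-x'\|\le p_1q\,\|(x,y)-(x',y')\|_p .
$$

The same bound holds for $F_2$ with the factor $p_2q$. Hence $F$ is a $q$-contraction for $\|\cdot\|_p$, and Steps 2 and 3 are unchanged. ∎

**Remark 3.4.** For arbitrary $g$ and $h$, the equivalence in Step 2 is false. Take $H=K=\mathbb R$, $g=h\equiv0$, $T_1=T_2\equiv-1$ and $\rho=\eta=1$. Every point of $[0,1]^2$ solves (1.1), but $F$ is constantly $(1,1)$. What is needed is a condition such as $K\subset g(H)\cap h(H)$. Step 2 shows that the hypotheses of [2, Theorem 3.5] already imply it.

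## References

[1] A. Benhadid, *A valuable remark on Lipschitz in the first variable definition and system of nonlinear variational inequalities*, Croatian Oper. Res. Rev. 13 (2022), 131–135.

[2] A. Benhadid, *New results on projection algorithms for solving systems of general variational inequalities*, Appl. Math. (Warsaw), Online First (2026), DOI: 10.4064/am2563-10-2025.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, Englewood Cliffs, NJ, 1989.

[4] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[5] M. A. Noor and K. I. Noor, *Projection algorithms for solving a system of general variational inequalities*, Nonlinear Anal. 70 (2009), 2700–2706.

[6] S. Saeidi, *Comments on relaxed $(\gamma,r)$-cocoercive mappings*, arXiv:0909.4291 (2009).

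[7] E. Soori, D. O'Regan and R. P. Agarwal, *A simple proof for Imnang's algorithms*, arXiv:1907.08648 (2019).
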